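# The Price of Misspecification in Outcome-Based Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact function approximation and bounded coverability, one reward per episode is known to be nearly as informative as one reward per step. Does this remain true when the function classes are only accurate to within $\varepsilon$? With per-step rewards, polynomially many episodes give an $O(H\varepsilon)$-optimal policy, where $H$ is the horizon. We show that with outcome rewards and coverability $C$, the minimax error after $T$ episodes, for $T$ beyond a polynomial burn-in, is

$$\min\Big\{1,\ H\varepsilon\Big(1+\frac{H\log C}{\log T}\Big)\Big\}.$$

This holds up to constants when $C\ge 25H^2$, and up to a factor $O(\log^2 H)$ for every $C\ge16$. In particular, matching the accuracy of per-step rewards takes $C^{\Theta(H)}$ episodes. One algorithm attains the whole trade-off. At the previously known sample complexity, it removes coverability from the approximation term. We also determine the rate when rewards are revealed every $\ell$ steps.

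## 1 Introduction

In many applications of reinforcement learning (RL), such as training a language model against a final score, the learner sees only the total reward of an episode. Labels for individual steps are expensive, so one would like to know when they are needed.

Recent theory suggests that they are dispensable under coverage conditions. Jia et al. (2025) prove this offline. Chen et al. (2025) prove it online: if the MDP has coverability $C$ and the value and reward classes have size $N$, then $\widetilde O(CH^3\log N/\alpha^2)$ episodes with outcome rewards yield an $\alpha$-optimal policy.

Chen et al. also allow the classes to have sup-norm error $\varepsilon$. Their best guarantee then acquires an additive term $\widetilde O(\sqrt C H^2\varepsilon)$. With per-step rewards, Amortila et al. (2024) reduce the corresponding term to $O(H\varepsilon)$. More data does not shrink either bound, so the difference between them cannot be dismissed as a polynomial loss in sample complexity. We ask:

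> *How accurate must the function classes be for outcome rewards to replace per-step rewards?*

Let $\ell$ be the number of steps covered by each reward label. Thus $\ell=1$ is per-step (process) feedback and $\ell=H$ is outcome feedback. We prove the following.

1. **Upper bound** (Theorem 1). One algorithm achieves, for every $k\in[\ell]$, error $\alpha+O(H\ell\varepsilon/k)$ with $\widetilde O(k^2C^kH^3\log N/\alpha^2)$ episodes. The case $k=1$, $\ell=H$ removes the factor $\sqrt C$ from the bound of Chen et al. For deterministic MDPs, completeness can be dropped (Theorem 2).

2. **Matching lower bound** (Theorem 3). If $C\ge25\ell^2$, error below $H\ell\varepsilon/(100k)$ requires more than $C^{k/2}/16$ episodes. For $C=4$ we still obtain a superpolynomial separation between outcome and process feedback. The hard instances satisfy the assumptions of the main upper bound of Chen et al. By contrast, the separation in that paper uses exponentially large coverability.

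3. **Constant coverability** (Theorem 4). For value classes that need not be products across steps, the loss of a factor $\ell$ persists, up to logarithms, with two actions and $C=16$.

Corollary 5 combines these into the minimax rate. Up to logarithms, a polynomial budget tolerates errors of order $1/H$ with process feedback, but only of order $1/H^2$ with outcome feedback.

## 2 Preliminaries

**Markov decision process.** An MDP has finite state and action spaces, horizon $H$, initial distribution $\rho$, transition kernels $\mathbb T_h$, and mean rewards $R^\star_h(s,a)\in[0,1]$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)$, and $s_{H+1}$ is a fixed terminal state. For functions $D=(D_h)$ and $I\subseteq[H]$, write
$$D_I(\tau)=\sum_{h\in I}D_h(s_h,a_h),\qquad D(\tau)=D_{[H]}(\tau).$$
Let $J(\pi)=\mathbb E^\pi R^\star(\tau)$ and $J^\star=\max_\pi J(\pi)$. Let $Q^\star,V^\star$ be the optimal value functions, and let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. The policy $\pi\circ_h\pi'$ follows $\pi$ through step $h$ and $\pi'$ afterwards.

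**Feedback.** Fix a divisor $\ell$ of $H$ and split $[H]$ into consecutive *segments* of length $\ell$. After each episode the learner sees $\tau$ and one label $y_I\in[0,1]$ per segment $I$. Given $\tau$ and the past, $y_I$ has mean $R^\star_I(\tau)$.

**Function approximation.** The learner has classes $\mathcal F\subseteq\prod_h\mathcal F_h$, $\mathcal R\subseteq\prod_h\mathcal R_h$ and $\mathcal G_h\supseteq\mathcal F_h$. Each of $\mathcal F_h,\mathcal R_h,\mathcal G_h$ contains at most $N$ functions from state-action pairs to $[0,1]$. Chen et al. use *product classes*, for which the first two inclusions are equalities. Infinite product classes can be replaced by sup-norm covers, whose radius is added to $\varepsilon$ below.

We assume $R(\tau)\le1$ for every $R\in\mathcal R\cup\{R^\star\}$ and every feasible $\tau$. Set $f_h(s)=\max_af_h(s,a)$, $f_{H+1}=0$, and
$$[\mathcal T_{R,h}f_{h+1}](s,a)=R_h(s,a)+\mathbb E_{s'\sim\mathbb T_h(\cdot|s,a)}f_{h+1}(s').$$
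The next two assumptions are those of Chen et al., with $\varepsilon$ for their $\varepsilon_{\rm app}$.

**Assumption 1 (Realizability).** Some $Q^\sharp\in\mathcal F$ and $R^\sharp\in\mathcal R$ satisfy $\|Q^\sharp_h-Q^\star_h\|_\infty\le\varepsilon$ and $\|R^\sharp_h-R^\star_h\|_\infty\le\varepsilon$ for all $h$.

**Assumption 2 (Completeness).** For all $f\in\mathcal F$, $R\in\mathcal R$ and $h$, some $g\in\mathcal G_h$ satisfies $\|g-\mathcal T_{R,h}f_{h+1}\|_\infty\le\varepsilon$.

**Coverability** (Xie et al., 2023). Let $\pi_f$ be the greedy policy of $f$, with ties broken in a fixed order. The coverability is at most $C$ if there are distributions $\mu_h$ with $d_h^{\pi_f}\le C\mu_h$ for all $f\in\mathcal F$ and $h$. Throughout, $C\ge2$ denotes such a bound.

## 3 Online RL with Misspecified Outcome Reward

### 3.1 Main Result

Algorithm 1 combines the joint optimism and reference roll-outs of Chen et al. with the disagreement-based regression of Amortila et al. For a sample of pairs $(x,y)$, the latter compares two predictors only where they clearly differ:
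$$\mathcal L^\xi(u,v)=\sum_{(x,y)}\mathbf 1\{|u(x)-v(x)|>4\xi\}\big[(u(x)-y)^2-(v(x)-y)^2\big].$$

Let $\iota=\log(6HN/\delta)$. Call $(f,R)\in\mathcal F\times\mathcal R$ *plausible* for a dataset $\mathcal D$ if it passes two tests.

- For each segment $I$, on the pairs $(\tau,y_I)$ in $\mathcal D$, we have $\max_{R'\in\mathcal R}\mathcal L^{\ell\varepsilon}(R_I,R'_I)\le2\ell\iota$.
- For each $h$, on the pairs $\big((s_h,a_h),\,R_h(s_h,a_h)+f_{h+1}(s_{h+1})\big)$, we have $\max_{g\in\mathcal G_h}\mathcal L^{3\varepsilon}(f_h,g)\le24\iota$.

> **Algorithm 1.** Input: the classes, $\varepsilon$, $\delta$, $n\ge2$, and any Markov policy $\pi_{\rm ref}$.
>
> Run $n$ arbitrary episodes. Let $\widehat V(f)$ be the average of $f_1(s_1)$ over their initial states. Set $\mathcal D=\emptyset$. For $t=1,\dots,n$:
>
> 1. (Optimism) Choose a plausible $(f^t,R^t)$ maximizing $\widehat V(f)$, or any pair if none is plausible. Set $\pi^t=\pi_{f^t}$.
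> 2. (Data collection) For each $h\in[H]$, run $\pi^t\circ_h\pi_{\rm ref}$ once and add the episode to $\mathcal D$.
>
> Output $\widehat\pi=\mathrm{Unif}(\pi^1,\dots,\pi^n)$.

The algorithm uses $T=n(H+1)$ episodes. It takes neither $C$ nor the parameter $k$ below as input.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, for all $k\in[\ell]$,*
$$J^\star-J(\widehat\pi)\le\frac{47H\ell\varepsilon}{k}+O\Big(Hk\sqrt{\frac{C^k\iota\log n}{n}}\Big).$$

The proof is in Appendix C. Each label may be misspecified by $\ell\varepsilon$. Comparing roll-outs that switch at two different steps therefore determines the credit due to the steps between them only to accuracy $O(\ell\varepsilon)$. Assigning credit one step at a time pays this error $H$ times, while blocks of $k$ steps pay it $H/k$ times.

The difficulty is that coverability controls single steps, and paths of $k$ steps need not have coverability $C^k$. We therefore cut each trajectory at positions that depend on the trajectory. The resulting blocks do have coverability $C^k$, and their expected number is $O(H/k)$.

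### 3.2 Deterministic MDPs

Suppose that the transitions are deterministic, while $s_1$ may be random. As Chen et al. observe, each $f$ then induces a reward $R^f_h(s,a)=f_h(s,a)-f_{h+1}(s')$, where $s'$ is the successor of $(s,a)$. It can be evaluated on any observed trajectory. For $\ell=H$, replace both tests by
$$\max_{f'\in\mathcal F}\mathcal L^{2H\varepsilon}(R^f,R^{f'})\le2H(H+1)^2\iota,$$
computed on the pairs $(\tau,y_{[H]})$.

**Theorem 2.** *Suppose that the transitions are deterministic and that $Q^\sharp$ in Assumption 1 exists. With probability at least $1-\delta$, the modified algorithm satisfies, for all $k\in[H]$,*
$$J^\star-J(\widehat\pi)\le\frac{67H^2\varepsilon}{k}+O\Big(H^2k\sqrt{\frac{C^k\iota\log n}{n}}\Big).$$

## 4 Lower Bounds

We now show that the exponential dependence on $k$ is necessary. Learners may run and output arbitrary randomized, history-dependent policies.

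**Theorem 3.** *Let $\ell\ge2$, $C\ge4$, $k\in[\ell]$, $0<\varepsilon\le k/(H\ell)$, and*
$$T\le\frac1{16}\max\Big\{e^{k^2/\ell},\ \Big(\frac{kC}{5\ell}\Big)^k\Big\}.$$
*There are product classes with $N\le C$, and a family of MDPs satisfying Assumptions 1 and 2 with coverability at most $C$, such that every learner using $T$ episodes has*
$$\mathbb E[J^\star-J(\widehat\pi)]\ge\frac{H\ell\varepsilon}{100k}$$
*on some member of the family. The MDPs have $\lfloor C/2\rfloor$ actions, completeness holds exactly, and the transitions are deterministic if $\ell=H$.*

For example, take $C=4$ and $\varepsilon=H^{-5/4}$. Process feedback gives an $O(H^{-1/4})$-optimal policy in $\mathrm{poly}(H)$ episodes. With outcome feedback, the choice $k=\lceil H^{3/4}\rceil$ shows that error below $1/200$ needs more than $e^{\sqrt H}/16$ episodes.

Taking $k$ to be a small constant times $\ell$ shows that error $O(H\varepsilon)$ needs $C^{\Omega(\ell)}$ episodes, for every $C\ge4$, large $\ell$ and small $\varepsilon$.

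In the construction, each correct action earns a reward of order $\ell\varepsilon/k$. An uninformed learner's number of correct actions in a segment stays within a window of width $k$. A counter that the learner cannot decode records this number. Later steps cancel its effect on the label, changing each reward by at most $\varepsilon$. The true reward remains additive and Markov.

At constant $C$, Theorem 3 gives amplification $\sqrt{\ell/\log T}$ over process feedback. A second construction gives nearly the full factor $\ell$.

**Theorem 4.** *There are absolute constants $c,\ell_0>0$ for which the following holds. Let $\ell\ge\ell_0$, $k\in[\ell]$, $0<\varepsilon\le k/(H\ell)$ and $T\le2^{k/4}/32$. There are classes with $N\le6\ell^2$, not of product form, and a family of two-action MDPs satisfying Assumptions 1 and 2 with coverability at most $16$, such that every learner using $T$ episodes has expected error at least $cH\ell\varepsilon/(k\log\ell)$ on some member.*

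Let $\mathfrak E(T)$ be the minimax expected error after $T$ episodes, in the worst case over state spaces, action spaces and classes with parameters $(H,\ell,C,N,\varepsilon)$. As usual in function approximation, the state space may be large compared with $T$.

**Corollary 5.** *Let $C\ge16$, $N\ge\max\{C,6\ell^2\}$, $\varepsilon\in(0,1)$, and*
$$\Phi=\min\Big\{1,\ H\varepsilon\Big(1+\frac{\ell\log C}{\log T}\Big)\Big\}.$$
*There is $T_0=\mathrm{poly}(H,C,\log N,1/\varepsilon)$ such that for all $T\ge T_0$,*
$$\Omega\big(\Phi/\log^2(2\ell)\big)\le\mathfrak E(T)\le O(\Phi).$$
*If $C\ge25\ell^2$, then $\mathfrak E(T)=\Theta(\Phi)$, even when restricted to product classes.*

The proofs are in Appendix D.

## 5 Conclusion

The near-equivalence of outcome and process feedback under coverability is sensitive to approximation error. Summing rewards over $\ell$ steps amplifies that error by a factor of about $\ell$, and more data reduces the factor only logarithmically.

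One case remains open: product classes with small coverability. At constant $C$ and $\log T\le\ell$, our bounds place their amplification between orders $\sqrt{\ell/\log T}$ and $\ell/\log T$. Also, our guarantees are statistical, and we make no claim of computational efficiency.

## Appendix A. More Related Works

*Trajectory and segment feedback* are studied by Efroni et al. (2021), Y. Du et al. (2025) and Liu et al. (2026) in tabular and linear models. Y. Du et al. find that shorter segments do little to reduce regret under sum feedback. Corollary 5 shows that they matter under misspecification. Ren and Xie (2026) give sharp statistical rates offline, with approximation terms that grow with the coverage coefficient. Li et al. (2026) compare a biased process reward model with unbiased outcomes. Here every label is unbiased, and the error lies in the learner's classes.

*Amplification of misspecification* is known in linear models (S. S. Du et al., 2020; Lattimore et al., 2020). We borrow the idea of spending the error budget to make typical queries uninformative. In our setting this must be done while keeping the rewards Markov, the coverability small, and $Q^\star$ within $\varepsilon$ of the class. For sparse linear $Q$-functions with per-step rewards, A. Y. Du et al. (2024) show that error below $H\varepsilon/k$ needs $e^{\Omega(k)}$ samples. Our trade-off has a similar form, at an error level $\ell$ times higher.

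## Appendix B. Technical Tools

Write $[z]_\gamma=\max\{|z|-\gamma,0\}$. The function $z\mapsto[z]_\gamma^2$ is convex, and $[z-z']_{2\gamma}\le[z]_\gamma+[z']_\gamma$.

The first lemma is a version of the regression guarantee of Amortila et al. (2024).

**Lemma 6.** *Let $(x_i,y_i)$ be adapted to $(\mathfrak F_i)$, with $\mathbb E[y_i\mid\mathfrak F_{i-1},x_i]=u^\star(x_i)$. Fix $u,v$ with $\|v-u^\star\|_\infty\le\xi$. Suppose that $u,v$ and all $y_i$ take values in one interval of length $B$. With probability at least $1-\delta$, on every prefix of the sample,*
$$\mathcal L^\xi(u,v)\ge\frac15\sum_i\mathbb E\big[[u(x_i)-v(x_i)]_{4\xi}^2\mid\mathfrak F_{i-1}\big]-2B^2\log(1/\delta).$$

*Proof.* Let $d_i=(u-v)(x_i)\,\mathbf 1\{|u-v|(x_i)>4\xi\}$. Since $2|d_i|\xi\le d_i^2/2$, the $i$th term of $\mathcal L^\xi(u,v)$ satisfies
$$Z_i=d_i^2+2d_i(v(x_i)-y_i)\ge d_i^2/2+2d_i(u^\star(x_i)-y_i).$$
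Hoeffding's lemma and $|d_i|\le B$ give
$$\mathbb E\big[e^{-Z_i/(2B^2)}\mid\mathfrak F_{i-1},x_i\big]\le e^{-d_i^2/(8B^2)}\le1-\frac{d_i^2}{10B^2}.$$
Hence $\exp\big(\frac1{2B^2}\sum_i(\frac15\mathbb E[d_i^2\mid\mathfrak F_{i-1}]-Z_i)\big)$ is a supermartingale. Apply Ville's inequality and $|d_i|\ge[u(x_i)-v(x_i)]_{4\xi}$. ∎

The second lemma is the potential argument of Xie et al. (2023).

**Lemma 7.** *Let $p^1,\dots,p^n\le\nu$ be measures on a finite set, where $\nu$ has mass at most $\Lambda$. Let $\psi^t$ take values in $[0,B]$ and satisfy $\sum_{t'<t}\langle p^{t'},(\psi^t)^2\rangle\le\beta$ for all $t$. Then*
$$\sum_t\langle p^t,\psi^t\rangle\le2B\Lambda+\sqrt{2\Lambda\beta n\log n}.$$

*Proof.* Discard points with $\nu(x)=0$, and let $P^t=\sum_{t'<t}p^{t'}$. For each $x$, the sum of $p^t(x)$ over times with $P^t(x)<\nu(x)$ is at most $2\nu(x)$. These pairs $(t,x)$ contribute at most $2B\Lambda$.

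On the other pairs $p^t/P^t\le1$, so $(p^t)^2/P^t\le2\nu\log(P^{t+1}/P^t)$. Summing over these pairs gives at most $2\Lambda\log n$. Since $\sum_t\langle P^t,(\psi^t)^2\rangle\le n\beta$, Cauchy–Schwarz completes the proof. ∎

## Appendix C. Proofs from Section 3

### C.1 Coverability of blocks

Fix a segment $I=\{h_0+1,\dots,h_0+\ell\}$. A *block* is an interval $(i,j]\subseteq I$, and its *path* is
$$\omega=(s_{i+1},a_{i+1},\dots,s_j,a_j,s_{j+1}).$$
Define the cost $\lambda_h(s,a)=-\log\mu_h(a\mid s)\ge0$, with $\lambda_h(s,a)=\infty$ if $\mu_h(s,a)=0$. Given $k\in[\ell]$, call $(i,j,\omega)$ *cheap* if
$$j-i\le k\qquad\text{and}\qquad\sum_{h=i+2}^{j}\lambda_h(s_h,a_h)\le(k-1)\log C.$$
Blocks of length one are always cheap.

**Lemma 8.** *(a) There is a measure $\nu$ of mass at most $\ell kC^k$ such that $\mathbb P^{\pi_f}(\omega)\le\nu(i,j,\omega)$ for every cheap triple and every $f\in\mathcal F$.*

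*(b) For each trajectory, $I$ has a partition into cheap blocks, such that the expected number of blocks under every $\pi_f$ is at most $4\ell/k$.*

*Proof.* (a) Let $\pi=\pi_f$. For a cheap triple,
$$\begin{aligned}\mathbb P^\pi(\omega)&\le C\mu_{i+1}(s_{i+1},a_{i+1})\prod_{h=i+1}^j\mathbb T_h(s_{h+1}|s_h,a_h)\\&\le C^k\mu_{i+1}(s_{i+1},a_{i+1})\prod_{h=i+1}^j\mathbb T_h(s_{h+1}|s_h,a_h)\prod_{h=i+2}^j\mu_h(a_h|s_h).\end{aligned}$$
Take the last expression as $\nu(i,j,\omega)$. Its sum over $\omega$ is at most $C^k$, and there are at most $\ell k$ blocks of length at most $k$.

(b) Since $\pi$ is deterministic, $\mu_h(s_h,a_h)\ge d_h^\pi(s_h)/C$ almost surely. Thus
$$\mathbb E^\pi e^{\lambda_h}\le C\,\mathbb E^\pi\big[\mu_h(s_h)/d^\pi_h(s_h)\big]\le C,$$
and Jensen's inequality gives $\mathbb E^\pi\lambda_h\le\log C$.

Partition $I$ from left to right, always taking the longest cheap block. For $k=1$ there are $\ell$ blocks. For $k\ge2$, every block $(i,j]$ but the last either has length $k$ or satisfies $\sum_{h=i+2}^{j+1}\lambda_h>(k-1)\log C$. There are at most $\ell/k$ blocks of the first kind. The sets $\{i+2,\dots,j+1\}$ are disjoint subsets of $I$, so the expected number of the second kind is at most $\ell/(k-1)$. The total is at most $1+3\ell/k\le4\ell/k$. ∎

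**Proposition 9.** *Let $\pi^1,\dots,\pi^n$ be greedy policies of members of $\mathcal F$. Let $D^t=(D^t_h)_{h\in I}$ satisfy $|D_I^t(\tau)|\le B$ on feasible trajectories, and suppose that for all $t$,*
$$\sum_{t'<t}\sum_{h\in I}\mathbb E^{\pi^{t'}\circ_h\pi_{\rm ref}}[D^t_I(\tau)]_\gamma^2\le\beta.$$
*Then for every $k\in[\ell]$,*
$$\sum_t\mathbb E^{\pi^t}|D_I^t(\tau)|\le\frac{8\gamma\ell n}{k}+4B\ell kC^k+k\sqrt{8\ell C^k\beta n\log n}.$$

*Proof.* We use the conditional expectations that underlie the analysis of Chen et al. Set $M^t_{h_0}=0$, and for $h\in I$ set
$$M_h^t=\sum_{h'\in I,\,h'\le h}D^t_{h'}(s_{h'},a_{h'})+\mathbb E^{\pi_{\rm ref}}\Big[\sum_{h'\in I,\,h'>h}D^t_{h'}(s_{h'},a_{h'})\Bigm|s_{h+1}\Big].$$
Under $\pi\circ_h\pi_{\rm ref}$, this is the conditional mean of $D^t_I(\tau)$ given the trajectory up to $s_{h+1}$. Hence $|M^t_h|\le B$, and by Jensen's inequality,
$$\mathbb E^\pi[M^t_h]^2_\gamma\le\mathbb E^{\pi\circ_h\pi_{\rm ref}}[D_I^t(\tau)]_\gamma^2.\tag{1}$$

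The difference $M_j^t-M_i^t$ depends only on the path of $(i,j]$. On feasible cheap triples define
$$\psi^t(i,j,\omega)=[M^t_j-M^t_i]_{2\gamma}\in[0,2B],\qquad p^t(i,j,\omega)=\mathbb P^{\pi^t}(\omega).$$
Telescoping $D_I^t(\tau)=M^t_{h_0+\ell}-M^t_{h_0}$ along the partition of Lemma 8(b) gives
$$\mathbb E^{\pi^t}|D_I^t(\tau)|\le2\gamma\cdot\frac{4\ell}k+\langle p^t,\psi^t\rangle.$$

Next, $(\psi^t)^2\le2[M^t_i]_\gamma^2+2[M^t_j]_\gamma^2$, and each index is an endpoint of at most $2k$ blocks of length at most $k$. By (1),
$$\sum_{t'<t}\langle p^{t'},(\psi^t)^2\rangle\le4k\beta.$$
Apply Lemma 7 with the measure of Lemma 8(a). ∎

### C.2 Proof of Theorem 1

**Uniform convergence.** For each $(h,f_{h+1},R_h)$, fix an approximant $g$ from Assumption 2. Apply Lemma 6 in the following cases:

- to each segment $I$ and each $u=R_I$, with $v=R_I^\sharp$, $\xi=\ell\varepsilon$ and $B=1$;
- to each $(h,f_{h+1},R_h)$ and each $u\in\mathcal G_h$, with $v=g$, $\xi=3\varepsilon$ and $B=2$;
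- to each $(h,Q^\sharp_{h+1},R^\sharp_h)$ and each $u\in\mathcal G_h$, with $v=Q_h^\sharp$, $\xi=3\varepsilon$ and $B=2$.

The last case is valid because Assumption 1 gives $\|Q_h^\sharp-\mathcal T_{R^\sharp,h}Q^\sharp_{h+1}\|_\infty\le3\varepsilon$.

There are at most $HN^\ell$ applications of the first kind, each with failure probability $e^{-\ell\iota}$. There are at most $2HN^3$ others, each with failure probability $e^{-3\iota}$. Hoeffding's inequality gives $|\widehat V(f)-\mathbb E_\rho f_1(s_1)|\le\sqrt{\iota/(2n)}$ for all $f$, except with probability $\delta/3$. All these events hold together with probability at least $1-\delta$, and we assume they do.

Since $\mathcal L^\xi(v,u)=-\mathcal L^\xi(u,v)$, the pair $(Q^\sharp,R^\sharp)$ is always plausible. Let $D^t=R^t-R^\sharp$, and let $g_h^t$ be the approximant for $(h,f^t_{h+1},R_h^t)$. Plausibility of $(f^t,R^t)$ gives, for all $t$, $I$ and $h$,
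$$\sum_{t'<t}\sum_{h'\in I}\mathbb E^{\pi^{t'}\circ_{h'}\pi_{\rm ref}}[D_I^t(\tau)]^2_{4\ell\varepsilon}\le20\ell\iota,\qquad\sum_{t'<t}\mathbb E^{\pi^{t'}}[f_h^t-g_h^t]^2_{12\varepsilon}\le240\iota.\tag{2}$$
The second bound keeps only the episodes run with $\pi^{t'}\circ_H\pi_{\rm ref}=\pi^{t'}$.

**Performance difference decomposition.** Optimism gives $J^\star\le\mathbb E_\rho f_1^t(s_1)+\varepsilon+\sqrt{2\iota/n}$. Telescoping gives
$$\begin{aligned}\mathbb E_\rho f_1^t(s_1)-J(\pi^t)&=\sum_h\mathbb E^{\pi^t}\big(f_h^t-\mathcal T_{R^t,h}f^t_{h+1}\big)+\mathbb E^{\pi^t}\big(R^t(\tau)-R^\star(\tau)\big)\\&\le14H\varepsilon+\sum_h\mathbb E^{\pi^t}[f_h^t-g_h^t]_{12\varepsilon}+\sum_I\mathbb E^{\pi^t}|D^t_I(\tau)|.\end{aligned}$$

**Coverability argument.** Sum over $t$ and use (2). By Lemma 7 with $\nu=C\mu_h$, the first sum contributes at most
$$2HC+H\sqrt{480C\iota n\log n}.$$
By Proposition 9 on each of the $H/\ell$ segments, the second contributes at most
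$$\frac{32H\ell\varepsilon n}{k}+4HkC^k+Hk\sqrt{160C^k\iota n\log n}.$$
Divide by $n$ and use $k\le\ell$. If $C^k\le n$, the terms of order $1/n$ are absorbed by the square root. Otherwise the claimed bound is trivial. ∎

### C.3 Proof of Theorem 2

On feasible trajectories, $R^f(\tau)\in[-H,1]$ and $|R^{Q^\sharp}(\tau)-R^\star(\tau)|\le2H\varepsilon$. Apply Lemma 6 to the at most $N^H$ functions $u=R^f$, with $v=R^{Q^\sharp}$, $\xi=2H\varepsilon$, $B=H+1$ and failure probability $e^{-H\iota}$.

As above, $Q^\sharp$ always passes the test. Also $D^t=R^{f^t}-R^{Q^\sharp}$ meets the conditions of Proposition 9 with $\gamma=8H\varepsilon$ and $\beta=20H(H+1)^2\iota$. Along $\pi^t$ we have $R^{f^t}(\tau)=f_1^t(s_1)$. Optimism therefore gives
$$J^\star-J(\pi^t)\le3H\varepsilon+\sqrt{2\iota/n}+\mathbb E^{\pi^t}|D^t(\tau)|.$$
Average over $t$ and apply Proposition 9. ∎

## Appendix D. Proofs of Lower Bounds

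### D.1 Hiding part of the state

Consider a family of MDPs $M_\theta$ with a prior on $\theta$, states $(o,z)$, and classes whose functions depend only on $(o,a)$. Call $o$ *visible* and $z$ *hidden*. A learner or strategy is *blind* if it never sees $z$, including when its output policy is evaluated. Concealing a latent state by random relabeling is a familiar device (Foster et al., 2022; Jia et al., 2024).

**Lemma 10.** *Suppose that every blind learner using $T$ episodes has average error at least $E$ under the prior. For every $\zeta>0$, there is a family of fully observed MDPs on which every learner using $T$ episodes has worst-case expected error at least $E-\zeta$. The transformation preserves Assumptions 1 and 2, coverability, and deterministic transitions.*

*Proof.* Identify the set of hidden states with a cyclic group. For a table $\sigma$ of group elements indexed by $[U]\times[H]$, define $M_{\theta,\sigma}$ as follows. Draw a uniform tag $u\in[U]$ at the start of the episode, run $M_\theta$, and let the state at step $h$ be $(o,u,z+\sigma(u,h))$. This is a relabeling of $M_\theta$ with an independent tag attached, so the listed properties are preserved.

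Draw $\sigma$ uniformly, and consider the $T$ training episodes and one evaluation episode. Their tags are distinct except with probability at most $(T+1)^2/U$. When they are distinct, each entry of $\sigma$ is used at most once. Each third coordinate is then a fresh uniform variable, which a blind learner can generate itself. So the average error is at least $E-(T+1)^2/U$. Take $U$ large. ∎

### D.2 Masking a concentrated score

Let $L=\lfloor\ell/2\rfloor$ and $k\in[\ell]$. A *game* is an $L$-step controlled Markov process with states $(o,z)$, $A\ge2$ actions, and scores $b^\theta_h(o,a)\in\{0,1\}$. The parameter $\theta$ is uniform on a finite set and affects only the scores. Write $X^\theta=\sum_hb^\theta_h(o_h,a_h)$. We require three properties, with parameters $X^\star$, $C_0$ and $p$.

- **(G1)** Always $X^\theta\le X^\star$. The optimal $Q$-function $q^\theta$ for the score depends only on $(o,a)$. A designated deterministic policy $\pi^\theta$, which depends only on $o$ and is greedy for $q^\theta$, scores $X^\star$ almost surely.
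- **(G2)** The policies $\pi^\theta$ have coverability at most $C_0$.
- **(G3)** For some integer $x_0\in[0,L]$, every blind strategy independent of $\theta$ satisfies $\mathbb EX^\theta\le\frac34X^\star$ and $\mathbb P(X^\theta\notin[x_0,x_0+k])\le p$.

**Proposition 11.** *Given a game, suppose that $0<\varepsilon\le k/(H\ell)$ and $Tp\le1/8$. There is a family of MDPs with Assumption 1, exact completeness and coverability at most $2C_0$, on which every learner using $T$ episodes has worst-case expected error at least $H\varepsilon X^\star/(33k)$.*

*Proof.* **Construction.** Put
$$\Delta=\frac{(\ell-L)(1-1/A)\,\varepsilon}{k}\in\Big[\frac{\ell\varepsilon}{4k},\frac{\ell\varepsilon}k\Big].$$
Each segment has its own independent parameter $\theta$, fixed across episodes. At the start of the segment, the state is replaced by a fresh initial state of the game and two independent hidden variables:

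- a counter $c\in\mathbb Z_{2k}$, uniform on $\{-x_0,\dots,k-1-x_0\}$;
- uniform actions $w_{L+1},\dots,w_\ell$.

Number the steps within the segment. In steps $h\le L$ the game is played, the reward is $\Delta b_h^\theta$, and $b_h^\theta$ is added to the counter. The game state is then erased. In the remaining *masking steps* the counter is frozen, and the reward is
$$\varepsilon-\varepsilon\,\mathbf 1\big\{c\in\{k,\dots,2k-1\},\ a\ne w_h\big\}.$$
Given $\tau$, the labels are independent Bernoulli variables with means $R_I^\star(\tau)$. Each step pays at most $\max\{\Delta,\varepsilon\}\le1/H$, so the normalization holds.

**Function classes.** At a masking step, the action $w_h$ earns $\varepsilon$ whatever the counter holds. So $V_h^\star$ is a constant there, and it is within $\varepsilon$ of $Q_h^\star$. At these steps take $\mathcal F_h=\mathcal G_h=\{V_h^\star\}$ and $\mathcal R_h=\{\varepsilon\}$.

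At a game step, (G1) gives $Q_h^\star=\Delta q_h^\theta+m_h$, where the offset $m_h\ge\varepsilon$ depends only on the position in the episode. Set
$$R_h^\theta=\Delta b_h^\theta,\qquad f_h^\theta=\Delta q_h^\theta+m_h-\varepsilon\mathbf 1\{a\ne\pi^\theta_h(o)\}.$$
Let $\mathcal F$ and $\mathcal R$ range over all choices of one parameter per segment. Assumption 1 holds, the greedy policy of $f^\theta$ is $\pi^\theta$, and $\max_af^\theta_h=\Delta\max_aq^\theta_h+m_h$. Whatever the true parameter is,
$$\mathcal T_{R^{\theta'},h}f^\theta_{h+1}=\Delta\big(b_h^{\theta'}+q_h^\theta-b_h^\theta\big)+m_h.\tag{3}$$
Let $\mathcal G_h$ consist of $\mathcal F_h$ and the functions (3). Completeness is exact. All functions lie in $[0,1]$ and depend only on $(o,a)$.

**Coverability.** Under a greedy policy, the initial counter is independent of the game trajectory. Given the game state and action, the current counter therefore takes each value with probability at most $1/k$. This is twice the uniform probability on $\mathbb Z_{2k}$. The vector $w$ is independent and uniform. So coverability is at most $2C_0$ at game steps. At masking steps all greedy policies take the same action, and coverability is at most $2$.

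**Indistinguishability.** Fix a blind learner and one segment. Condition on all parameters, the past episodes, and the visible trajectory of the current episode. The segment's initial counter and $w$ keep their original laws.

If $X^\theta\in[x_0,x_0+k]$, exactly $X^\theta-x_0$ of the $k$ initial counter values end in $\{k,\dots,2k-1\}$. The label is then Bernoulli, independent of the other labels, with mean
$$\Delta X^\theta+(\ell-L)\varepsilon-(\ell-L)\varepsilon\Big(1-\frac1A\Big)\frac{X^\theta-x_0}{k}=\Delta x_0+(\ell-L)\varepsilon.$$

Define a null experiment in which this segment's label is always an independent Bernoulli variable with that mean. There the learner's entire transcript is independent of this segment's $\theta$. So (G3) applies to each training episode and to the evaluation episode.

Couple the two transcripts until a training score first leaves $[x_0,x_0+k]$. This happens with probability at most $Tp$. In the real evaluation episode, therefore,
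$$\mathbb E[X^\star-X^\theta]\ge X^\star/4-X^\star Tp\ge X^\star/8.$$
The optimal policy earns $\varepsilon$ at every masking step. Summing over the segments, the blind learner has average error at least
$$\frac H\ell\cdot\frac{\Delta X^\star}{8}\ge\frac{H\varepsilon X^\star}{32k}.$$
Apply Lemma 10. ∎

### D.3 Proof of Theorem 3

Use a game with one state, $A=\lfloor C/2\rfloor\ge C/3$ actions, $\theta\in[A]^L$, and $b_h^\theta(a)=\mathbf 1\{a=\theta_h\}$. Properties (G1) and (G2) hold with $X^\star=L\ge\ell/3$ and $C_0=A$.

Under any strategy independent of $\theta$, we have $X^\theta\sim\mathrm{Bin}(L,1/A)$, whose mean is at most $L/2$. There are two choices of window in (G3).

- For $x_0=\max\{0,\lceil L/A-k/2\rceil\}$, Hoeffding's inequality gives $p\le2e^{-k^2/(2L)}\le2e^{-k^2/\ell}$.
- For $x_0=0$, a union bound gives $p\le\binom LkA^{-k}\le\big(5\ell/(kC)\big)^k$.

One of these satisfies $Tp\le1/8$, and Proposition 11 gives the stated error.

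Each $f_h^\theta$ and $R^\theta_h$ depends only on the coordinate $\theta_h$, so the classes are products. Since $q^\theta_h-b^\theta_h$ is constant, $N\le2A\le C$. If $\ell=H$, all randomness in the dynamics lies in the initial state. ∎

### D.4 Proof of Theorem 4

We need a game that offers about $\ell$ choices at a time, yet has constant coverability. The player will apply its choice to a random register and then undo it, as in catalytic computation (Buhrman et al., 2014). A hidden random parity checks that the undoing is faithful.

**Construction.** Let $d=\lceil\log_2\ell\rceil$. The actions are $\{0,1\}$. The game has $r=\lfloor L/(2d+2)\rfloor$ rounds of $2d+2$ steps, followed by idle steps with a blank state and zero score. Choose $\ell_0$ so that $r\ge5$. Round $i$ has an independent uniform key $\theta_i\in\mathbb F_2^d$. A visible mode is initially *open* and may become *locked* permanently.

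An open round starts with a fresh uniform visible register $x:\mathbb F_2^d\to\{0,1\}$, a fresh uniform hidden vector $v\in\mathbb F_2^d$, and a hidden bit $\chi=0$. It proceeds as follows.

1. The first action is added modulo 2 to every entry of $x$. The score is the resulting value of $x(\theta_i)$.
2. The next $d$ actions spell a vector $\kappa$. Action $\kappa_j$ replaces $x$ by $x(\cdot+\kappa_je_j)$ and adds $\kappa_jv_j$ to $\chi$. After the last of these actions, the entry $x(0)$ is flipped.
3. The next $d$ actions spell $\kappa'$, with the same updates and no flip.
4. The last step scores $1-x(\theta_i)$. The mode then locks if $\chi=1$.

The open state does not store $\kappa$ or $\kappa'$. In a locked round, the first step scores $1$, the next $d$ actions $\kappa$ are stored visibly, and the last step scores $\mathbf 1\{\kappa=\theta_i\}$. All other steps score zero. Only the mode is carried between rounds.

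**Property (G1).** If $\kappa'=\kappa$, the net effect of stages 2 and 3 is to flip $x(\kappa)$. So an open round scores the maximum of $2$ if the player sets $x(\theta_i)=1$ and then spells $\theta_i$ twice. A locked round can also always score $2$.

Thus $X^\star=2r$, and the optimal value at the start of a round does not depend on the state. Within a round, hidden variables affect neither the visible state nor the score. Hence $q^\theta_h$ depends only on $(o,a)$ and the current key. Let $\pi^\theta$ be the greedy policy that breaks ties in favor of the play just described. By (3), $N\le2^d+4^d\le6\ell^2$.

**Property (G2).** Under $\pi^\theta$ the mode stays open. At each step of a round, $x$ is uniform on all registers or on half of them, and $v$ is independent and uniform. The law of $(x,v,\chi,a)$ is therefore at most $8$ times the uniform law. So $C_0=8$.

**Property (G3).** Fix a blind strategy independent of $\theta$. Let $Y$ count the open rounds with $\kappa\ne\kappa'$, and let $Z$ count the rounds with $\kappa=\theta_i$. Every other round scores exactly $1$, so $|X^\theta-r|\le Y+Z$.

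In an open round, $v$ is independent of $(\kappa,\kappa')$ and of earlier rounds. If $\kappa\ne\kappa'$, then $\chi=\langle v,\kappa+\kappa'\rangle$ is a fair bit. Hence $\mathbb P(Y>j)\le2^{-j}$ for integers $j\ge0$, and $\mathbb EY\le2$.

Also $Z\sim\mathrm{Bin}(r,2^{-d})$ with $r2^{-d}\le1/2$. So $\mathbb P(Z>j)\le2^{-j}$ and $\mathbb EZ\le1/2$. It follows that $\mathbb EX^\theta\le r+5/2\le\frac34X^\star$. With $j=\lfloor k/4\rfloor$ and $x_0=\max\{0,r-2j\}$, we get $p\le2^{1-j}\le4\cdot2^{-k/4}$.

Thus $Tp\le1/8$. Since $X^\star=\Omega(\ell/\log\ell)$, Proposition 11 proves the theorem. ∎

### D.5 Proof of Corollary 5

Assume $T\ge C^2$. For the upper bound, apply Theorem 1 with
$$n=\lfloor T/(H+1)\rfloor,\qquad\delta=1/T,\qquad k=\min\Big\{\ell,\Big\lfloor\frac{\log T}{2\log C}\Big\rfloor\Big\}.$$
Then $\ell/k\le1+4\ell\log C/\log T$ and $C^k\le\sqrt T$. The statistical term and the failure event contribute $O(H^{5/2}T^{-1/4}\log(HNT))$. This is at most $H\varepsilon$ once $T$ exceeds a polynomial $T_0$.

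For the lower bounds, we may always decrease $\varepsilon$, since the assumptions then continue to hold. First take $\varepsilon\le1/H$, two actions, independent hidden uniform bits $w_h$, and rewards $\varepsilon\mathbf 1\{a=w_h\}$. The singleton classes $R_h=\varepsilon$ and $f_h=(H-h+1)\varepsilon$ satisfy both assumptions, with coverability $1$. A blind learner loses $H\varepsilon/2$. By Lemma 10,
$$\mathfrak E(T)=\Omega(\min\{1,H\varepsilon\}).\tag{4}$$

Suppose $C\ge25\ell^2$, and take $k=\lceil2\log(16T)/\log C\rceil=O(\log T/\log C)$. If $k>\ell$, then (4) suffices. Otherwise $(kC/(5\ell))^k\ge C^{k/2}\ge16T$. Theorem 3, with $\varepsilon$ capped at $k/(H\ell)$, gives $\Omega(\min\{1,H\ell\varepsilon/k\})$. Together with (4), this is $\Omega(\Phi)$.

Finally, suppose $16\le C<25\ell^2$, so that $\log C=O(\log(2\ell))$. Take $k=\lceil4\log_2(32T)\rceil$. If $k>\ell$ or $\ell<\ell_0$, then (4) suffices. Otherwise Theorem 4, with the same cap, gives $\Omega(\min\{1,H\ell\varepsilon/\log T\}/\log\ell)$. Together with (4), this is $\Omega(\Phi/\log^2(2\ell))$. ∎
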